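# Clipped Gaussian noise: Short proofs for declipping and variance stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the results on which Foi's procedure for denoising clipped images rests. For Gaussian noise whose standard deviation is a concave function of the signal, not identically zero, on an interval containing 1/2, the expectation after clipping to [0,1] is strictly increasing. We obtain this by writing the expectation as the probability of a centered interval. When the variance is also affine in the signal and is nonzero at both clipping levels, the variance-stabilizing transformation is bounded and its bias can be inverted. Boundedness follows from a second-moment inequality for variables with a bounded density. We never differentiate an expectation, and we use neither formulas for censored moments nor tail expansions.

*Key words:* clipping; censoring; signal-dependent noise; variance stabilization; stochastic order; peakedness.

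## 1. Introduction

We consider the mathematical problem behind the denoising of under- or over-exposed images. Foi [5], building on the noise model of [6], showed how to apply a filter for homoskedastic Gaussian noise to such data. One stabilizes the variance, filters, removes the bias due to the stabilizer, and then removes the bias due to clipping. The procedure is well defined provided that two conditional expectations are strictly monotone and one singular integral converges.

These facts are established in the appendix of [5], chiefly in Propositions A.1.1, A.1.7 and A.3.6. That paper labels no statement as a theorem, so we take these three propositions together as its main theorem and prove each in full. We also prove the statements about ranges, debiasing and pedestals that the procedure needs. The model is surveyed in [2] and is used, for instance, in [4] and [8]. We know of no other proof of these results.

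In [5], monotonicity is obtained by differentiating the Gaussian density with respect to the signal, integrating by parts, and separating cases by the sign of $\sigma'$ and the position of the signal. Convergence is obtained from an asymptotic expansion of the Mills ratio in two regimes. This is done first for one-sided clipping and then transferred to two-sided clipping. Here, both monotonicity statements come from one property of chords, and both regimes are covered by one inequality that applies directly to doubly clipped variables.

The tools are classical. Comparison through tail probabilities is the usual stochastic order [9]. Writing a mean as the probability of exceeding a uniform threshold is familiar from dithered quantization [7]. The comparison of centered intervals is Birnbaum's peakedness argument [3], a one-dimensional form of Anderson's inequality [1]. The second-moment bound is a standard truncation argument. Two ideas come from [5] itself: our chord property is a finite-difference form of its tangent-line observation, and the bound of order $\tilde y^{3/4}$ that we aim for appears there. What we add is the way these tools are combined. We prove each of them in the form needed.

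Section 2 fixes the model, Section 3 states the theorem, and Section 4 discusses its scope. The proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Signal-dependent noise model

Let $Y\subseteq\mathbb R$ be a nondegenerate interval and let $\sigma:Y\to[0,\infty)$. For $y\in Y$, the observation before clipping is
$$z=y+\sigma(y)\,\xi,\qquad \xi\sim\mathcal N(0,1).$$
We write $\phi$ and $\Phi$ for the density and distribution function of $\xi$. The *affine model* is
$$\sigma^2(y)=ay+b,\qquad Y=\{y:\ ay+b\ge0\}. \tag{1}$$

### 2.2. Clipping

Put $\tilde z=\max\{0,\min\{z,1\}\}$ and
$$\tilde y=\mathcal A_\sigma(y)=E\{\tilde z\},\qquad \tilde\sigma=\operatorname{std}\{\tilde z\},\qquad \tilde Y=\mathcal A_\sigma(Y).$$
When $\mathcal A_\sigma$ is injective, we regard $\tilde\sigma$ as a function of $\tilde y$.

### 2.3. Conventions

Throughout, $\sigma$ is **concave and not identically zero**. It is therefore positive in the interior of $Y$. If $\sigma\equiv0$, then $z=y$: weak monotonicity is trivial and strict monotonicity can fail.

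Replacing $(y,z)$ by $(1-y,1-z)$ replaces $\tilde z$ by $1-\tilde z$. In (1) it replaces $(a,b)$ by $(-a,a+b)$. We therefore take $a\ge0$, without loss of generality, and set
$$q=\inf Y,\qquad t_0=\max\{0,q\}.$$
Thus $q=-b/a$ if $a>0$, and $q=-\infty$ if $a=0$.

## 3. Denoising clipped signals

### 3.1. The transformations

For the affine model with $\frac12\in Y$, and a constant $c>0$, the stabilizer of [5] is
$$f(t)=\int_{t_0}^{\max\{t,t_0\}}\frac{c}{\tilde\sigma(s)}\,ds,\qquad t\in[0,1]. \tag{2}$$
A filter applied to $f(\tilde z)$ estimates $E\{f(\tilde z)\}$. The bias of the stabilizer is described by the mapping
$$h:\ f(\tilde y)\longmapsto E\{f(\tilde z)\}. \tag{3}$$
The signal is recovered by applying $h^{-1}$, $f^{-1}$ and $\mathcal A_\sigma^{-1}$, in this order.

### 3.2. The main theorem

**Theorem.** *Let $\sigma\ge0$ be concave and not identically zero on $Y$.*

**(a)** *Let $g:\mathbb R\to\mathbb R$ be nondecreasing and locally absolutely continuous, with $g'=0$ almost everywhere outside $Y$ and $E|g(z)|<\infty$ for all $y\in Y$. Then $E\{g(z)\}$ is nondecreasing in $y$. It is strictly increasing unless $g$ is constant.*

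**(b)** *If $\frac12\in Y$, then $\mathcal A_\sigma$ is strictly increasing.*

*Assume now the affine model (1), with $a\ge0$ and $\frac12\in Y$.*

**(c)** *$\mathcal A_\sigma$ is a homeomorphism from $Y$ onto $\tilde Y$. Here $\tilde Y=(0,1)$ if $a=0$, and $\tilde Y=[t_0,1)$ if $a>0$.*

**(d)** *The integral $\int_{t_0}^1 ds/\tilde\sigma(s)$ is finite if and only if $b\ne0$.*

**(e)** *Let $f:[0,1]\to\mathbb R$ be absolutely continuous, constant on $[0,t_0]$ and strictly increasing on $[t_0,1]$. Then (3) defines an increasing bijection of $f(\tilde Y)$ onto itself. When $b\neq0$, this applies to the stabilizer (2).*

Part (a) contains Proposition A.1.1 of [5]. The growth condition imposed there, $g(\zeta)e^{-|\zeta|^\alpha}\to0$ for some $\alpha<2$, implies our integrability condition. Part (b) contains Proposition A.1.7.

Part (d) contains Proposition A.3.6, whose two cases are $a\ge0,\ b>0$ and its reflection $a<0,\ b>-a$. It also covers the pedestal case of Section A.4 of [5] and the divergent example of Remark A.3.4. Parts (c) and (e) give the range and debiasing statements of Proposition A.2.6(i)–(iii), Remark A.1.11 and Corollary A.2.7.

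## 4. Discussion and conclusions

Part (b) is explained by a single identity, equation (5) below. It expresses $|2\tilde y-1|$ as the probability that a sum of two independent symmetric unimodal variables lies in $(-1,1)$. As $y$ moves away from $\frac12$, neither summand grows in scale and one of them shrinks. Gaussianity plays little part: the proofs of (a) and (b) work for any $\xi$ with an even density that is strictly decreasing on $[0,\infty)$.

The convergence in (d) has an equally simple cause. The mean of a clipped variable close to $0$ comes entirely from its positive values. A bounded density prevents these values from concentrating near $0$, which forces a comparatively large variance. The rate of decay of the Gaussian tail is not needed.

The appendix of [5] also contains auxiliary limit statements for general $\sigma$, and ranges for $-b/a>\frac12$, where monotonicity can fail. The theorem does not depend on these, and we do not reprove them.

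## A. Appendix

We treat monotonicity, ranges and boundedness in turn, and end with the case $b\le0<a$. No result of [5] is used.

### A.1. Monotonicity of $E\{g(z)\}$ and $E\{\tilde z\}$

**Lemma A.1.1.** *Fix $t\in Y$. As $y\in Y$ moves away from $t$, on either side, the ratio $\sigma(y)/|y-t|$ is nonincreasing. It is strictly decreasing if $\sigma(t)>0$.*

*Proof.* Write
$$\frac{\sigma(y)}{|y-t|}=\frac{\sigma(y)-\sigma(t)}{|y-t|}+\frac{\sigma(t)}{|y-t|}.$$
The first term is nonincreasing by concavity. The second is nonincreasing, and strictly decreasing if $\sigma(t)>0$. □

*Proof of (a).* Let $t$ be an interior point of $Y$, so that $\sigma(t)>0$. By Lemma A.1.1,
$$P\{z>t\}=\Phi\Big(\frac{y-t}{\sigma(y)}\Big)$$
is strictly increasing in $y$. At an endpoint where $\sigma(y)=0$, the argument of $\Phi$ is read as $\pm\infty$.

Let $z_1,z_2$ be the observations at $y_1<y_2$. Then
$$g(z_2)-g(z_1)=\int g'(t)\big(\mathbf 1_{\{z_2>t\}}-\mathbf 1_{\{z_1>t\}}\big)\,dt .$$
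The absolute value of the integrand has integral $|g(z_2)-g(z_1)|$, which has finite expectation. Fubini's theorem therefore gives
$$E\{g(z_2)\}-E\{g(z_1)\}=\int_Y g'(t)\big(P\{z_2>t\}-P\{z_1>t\}\big)\,dt .$$
The bracket is positive in the interior of $Y$, and $g'\ge0$. The integral is thus nonnegative, and it vanishes only if $g$ is constant. □

*Proof of (b).* Suppose that $X$ has an even density $p$ that is nonincreasing on $[0,\infty)$. The function $w(s)=P\{|X+s|<1\}$ is even, and for $0\le s<s'$,
$$w(s)-w(s')=\int_s^{s'}\big(p(1-r)-p(1+r)\big)\,dr\ \ge\ 0, \tag{4}$$
because $|1-r|\le1+r$. The inequality is strict if $X$ is a nondegenerate Gaussian.

Let $V$ be uniform on $[-\frac12,\frac12]$ and independent of $\xi$. For $\alpha>0$ and $\beta\ge0$, put
$$G(\alpha,\beta)=P\{|\alpha V-\beta\xi|<1\}>0.$$
Conditioning on $\xi$ and applying (4) to $X=\alpha V$ shows that $G$ is nonincreasing in $\beta$. Conditioning on $V$ and applying (4) to $X=-\beta\xi$ shows that $G$ is strictly decreasing in $\alpha$ when $\beta>0$.

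Put $u=y-\frac12$. Since $\tilde z=P\{V+\frac12<z\mid z\}$, we have
$$\tilde y=P\{V-\sigma(y)\xi<u\}.$$
The variable $V-\sigma(y)\xi$ is symmetric and has no atoms. Hence $\tilde y=\frac12$ when $u=0$, and otherwise
$$2\tilde y-1=\operatorname{sgn}(u)\;G\Big(\frac1{|u|},\frac{\sigma(y)}{|u|}\Big). \tag{5}$$

Let $y_1$ lie strictly between $\frac12$ and $y_2\in Y$, and let $(\alpha_i,\beta_i)$ be the corresponding arguments of $G$ in (5). Then $\alpha_1>\alpha_2$. Lemma A.1.1 with $t=\frac12$ gives $\beta_1\ge\beta_2$, and $\beta_1>0$ because $y_1$ is an interior point. Consequently
$$0<G(\alpha_1,\beta_1)<G(\alpha_2,\beta_1)\le G(\alpha_2,\beta_2).$$
By (5), $\tilde y$ is strictly increasing on all of $Y$. □

### A.2. Ranges of $\tilde y$ and $h$

*Proof of (c) and (e).* For each fixed $\xi$, the function $y+\sigma(y)\xi$ is continuous in $y$. It tends to $q$ as $y\downarrow q$ and to $+\infty$ as $y\to+\infty$. By bounded convergence, for every continuous $k$ on $[0,1]$, the function $y\mapsto E\{k(\tilde z)\}$ is continuous, with limits $k(t_0)$ and $k(1)$ at the two ends of $Y$.

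The interval $Y$ contains its left endpoint exactly when $a>0$. Taking $k(t)=t$ and using (b) therefore proves (c).

For (e), apply (a) to $g(\zeta)=f(\max\{0,\min\{\zeta,1\}\})$. This function is bounded and nonconstant, and its derivative vanishes outside $[t_0,1]\subseteq Y$. Thus $E\{f(\tilde z)\}$ and $f(\tilde y)$ are both continuous and strictly increasing in $y$, with the same limits $f(t_0)$ and $f(1)$. Both are therefore bijections of $Y$ onto $f(\tilde Y)$, and $h$ is the first composed with the inverse of the second. The last sentence of (e) follows from (d), proved below, and the next remark. □

**Remark A.2.1.** Taking $k(t)=t^2$ and using (c) shows that $\tilde\sigma$ is continuous on $\tilde Y$. It is positive on $(t_0,1)$, since these means correspond to values of $y$ with $\sigma(y)>0$. So (d) depends only on the behavior of $\tilde\sigma$ at $t_0$ and at $1$. By (c), these ends correspond to $y\downarrow q$ and $y\to+\infty$.

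### A.3. Boundedness of the variance-stabilizing transformation

**Lemma A.3.1.** *Let $z\sim\mathcal N(y,\sigma^2)$ and $0<\varepsilon\le1$. If $\sigma\ge\varepsilon$ or $y\le-\varepsilon$, then*
$$\tilde\sigma^2\ \ge\ \sqrt{\varepsilon/8}\;\tilde y^{3/2}-\tilde y^2 .$$
*In particular, $\tilde\sigma\ge(\varepsilon/32)^{1/4}\,\tilde y^{3/4}$ whenever $\tilde y\le\varepsilon/32$.*

*Proof.* If $\sigma=0$, then $\tilde z=0$ and there is nothing to prove. Otherwise, for $t>0$ and $s=(t-y)/\sigma$, the density of $z$ at $t$ is $\phi(s)/\sigma$. When $y<0$, it also equals $s\phi(s)/(t-y)$. Since $\phi(s)\le1$ and $s\phi(s)\le1$, either hypothesis bounds this density by $1/\varepsilon$.

For $0\le\delta\le1$, it follows that
$$\delta\tilde y-E\{\tilde z^2\}=E\{\tilde z(\delta-\tilde z)\}\le\delta^2\,P\{0<z<\delta\}\le\delta^3/\varepsilon .$$
The choice $\delta=\sqrt{\varepsilon\tilde y/2}$ gives $E\{\tilde z^2\}\ge\delta\tilde y/2=\sqrt{\varepsilon/8}\,\tilde y^{3/2}$. Now subtract $\tilde y^2$. □

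*Proof of (d) at the upper end.* For $y\ge1$ we have $\sigma(y)\ge\sigma(1)>0$. Apply Lemma A.3.1 to $1-z$ with $\varepsilon=\min\{1,\sigma(1)\}$. It gives $1/\tilde\sigma=O\big((1-\tilde y)^{-3/4}\big)$ as $\tilde y\to1$, which is integrable. □

*Proof of (d) at the lower end, for $b>0$.* Here $t_0=0$. Choose $\varepsilon\in(0,1]$ with $\varepsilon^2+a\varepsilon\le b$. Every $y\in Y$ then satisfies $y\le-\varepsilon$ or $\sigma(y)\ge\varepsilon$. Lemma A.3.1 gives $1/\tilde\sigma=O(\tilde y^{-3/4})$ as $\tilde y\to0$, which is integrable. □

This completes the proof of all three main propositions of [5].

### A.4. The case $b\le0<a$

It remains to examine the lower end when $t_0=q\in[0,\frac12]$, so that $\sigma^2(y)=a(y-q)$. Put $\kappa=\Phi(-1)$.

**Lemma A.4.1.** *Let $z\sim\mathcal N(y,\sigma^2)$ with $y\ge0$ and $y+\sigma\le1$. Then*
$$\tfrac12\sqrt\kappa\;\sigma\ \le\ \tilde\sigma\ \le\ \sigma\ \le\ \tilde y/\kappa .$$

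*Proof.* The events $\{\tilde z\le y\}$ and $\{\tilde z\ge y+\sigma\}$ contain $\{\xi\le0\}$ and $\{\xi\ge1\}$, respectively, so each has probability at least $\kappa$. On at least one of them, $|\tilde z-\tilde y|\ge\sigma/2$ holds throughout. This gives the first inequality. The second follows from $|\tilde z-y|\le|z-y|$, since $\tilde\sigma^2\le E\{(\tilde z-y)^2\}$. The third follows from $\tilde y\ge\sigma P\{\tilde z\ge y+\sigma\}$. □

*Proof of (d) at the lower end, for $b\le0$.* Lemma A.4.1 applies for all $y\in Y$ close to $q$.

If $b=0$, then $t_0=0$ and $\tilde\sigma\le\tilde y/\kappa$ near $0$. The integral diverges.

If $b<0$, then $y\ge q>0$, and $\tilde z-z\le\max\{0,-z\}\le(z-y)^2/q$. Taking expectations gives $\tilde y-y\le\sigma^2(y)/q$. Hence, for $y$ close to $q$,
$$\tilde y-q\ \le\ \Big(\frac1a+\frac1q\Big)\sigma^2(y)\ \le\ \frac4\kappa\Big(\frac1a+\frac1q\Big)\tilde\sigma^2 .$$
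Thus $1/\tilde\sigma=O\big((\tilde y-q)^{-1/2}\big)$, which is integrable. □
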